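# A Sharp Phase Transition in the Detection of Arbitrary Communities in Noise-Dominated Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two arbitrary communities of $n/2$ nodes, each with algebraic connectivity at least $\lambda$ and minimum degree at least $d\ge\lambda$, are joined by random edges with probability $p$. Noisy edges are then inserted with a known probability $q\le 1/2$. Let $\sigma=\sqrt{nq/(1-q)}$. In the noise-dominated regime, where $\sigma\ge n^{\varepsilon}$ and $np,\,d\le n^{-\varepsilon}\sigma^2$, we prove that the worst-case critical value of $p$ is $\frac2n\min\{\lambda,d-\sigma\}$, up to $o(\sigma/n)$. Below this value a polynomial-time detector beats random guessing for every such pair of communities. Above it no detector does. The positive result follows from a theorem on irregular graphs with no planted structure. In a noise-dominated network, a delocalized Fiedler vector of the noiseless graph can be estimated with constant correlation once the degrees exceed the algebraic connectivity by $(1+\varepsilon)\sigma$. The eigengap need only be a large constant times $\sigma/\sqrt{\log n}$, far below the norm of the noise. The detector cancels the noise in a heat kernel by adding simulated imaginary noise.

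## I. Introduction

Community detection seeks to divide the nodes of a network into groups using only its edges. Let $A$ be the adjacency matrix of an undirected graph on $n$ nodes, let $\mathbf 1$ be the all-one vector, and let
$$\mathcal L(A)=\operatorname{diag}(A\mathbf 1)-A$$
be the graph Laplacian. Its second smallest eigenvalue is the algebraic connectivity, and a corresponding unit eigenvector orthogonal to $\mathbf 1$ is a Fiedler vector. Spectral clustering splits the nodes according to the entries of this vector.

Chen and Hero [1] asked how this procedure responds to random edge insertions when nothing is assumed about the interior of the communities. They located a critical value of the external connection probability $p$ in terms of the algebraic connectivities of the communities. For balanced block models, they observed that its limit does not involve the noise probability $q$. Their analysis works at the scale of eigenvalues of order $n$, where the fluctuations of the noise are invisible. It leaves open how much noise arbitrary communities can tolerate, and what happens when detectors other than spectral clustering are allowed.

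We answer both questions for equal-sized communities in the noise-dominated regime (2) below, with $q$ known. Let $\sigma$ be the noise level (1). Over all communities with algebraic connectivity at least $\lambda$ and minimum degree at least $d$, the critical value is, up to $o(\sigma/n)$,
$$p^*=\frac2n\min\{\lambda,\;d-\sigma\}.$$
The first term is the noiseless threshold of Chen and Hero. The second is a Kesten–Stigum condition that involves only degrees. The critical value is therefore independent of the noise as long as $\sigma\le d-\lambda$, and decreases linearly in $\sigma$ afterwards.

Spectral clustering does not attain this threshold, because the fluctuations of the noisy degrees overwhelm the Fiedler vector (Section V). For regular communities one could discard the degrees and use the adjacency matrix. For irregular communities the true degrees are an essential part of the Laplacian, and they are hidden by noise at the very scale of the transition.

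Our detector works in two stages. The first uses the degree condition to find a subspace of dimension $o(n)$ that carries a constant fraction of the noiseless Fiedler vector. The second computes the *noiseless* heat kernel on that subspace, up to a vanishing error, and so needs only a small eigengap.

## II. Network Model and Related Works

Let $H$ be a simple graph on $n$ nodes with adjacency matrix $A_S$ and degrees $d_i$. Let $0=\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $L_S=\mathcal L(A_S)$, and let $f$ be a Fiedler vector. Independently over pairs of nodes, each edge of $H$ is retained with probability $r$, and each pair left without an edge then receives one with probability $q$. We observe the resulting adjacency matrix $A$. The case $r=1$ is the insertion noise of [1], in the form used in its experiments. The noise level is
$$\sigma=\frac1r\sqrt{\frac{nq}{1-q}} .\tag{1}$$

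Throughout, $\varepsilon\in(0,1/4)$ is fixed, and $r\ge\varepsilon$ and $q\le1/2$ are known. All other parameters may depend on $n$. Constants $c,C$ depend only on $\varepsilon$, and "whp" means with probability tending to one. We write $J=\mathbf 1\mathbf 1^T$, $P=I-J/n$ and $\iota=\sqrt{-1}$. For a pair $e=\{i,j\}$ let $b_e=\mathbf e_i-\mathbf e_j$, so that $\mathcal L(Y)=\sum_eY_eb_eb_e^T$ for every symmetric $Y$.

In the *two-community model*, an unknown vector $s\in\{\pm1\}^n$ with $\mathbf 1^Ts=0$ divides the nodes into halves. Each half carries an arbitrary graph, and each pair across the halves is an edge of $H$ independently with probability $p$. For $0\le\lambda\le d$, the class $\mathcal G(\lambda,d)$ consists of all choices of $s$ and of two community graphs with algebraic connectivity at least $\lambda$ and minimum degree at least $d$. There is no upper bound on the degrees.

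The detectability of $\hat s\in\{\pm1\}^n$ is the fraction of correct labels up to a global sign, namely $\frac12+|\langle\hat s,s\rangle|/(2n)$. The *noise-dominated regime* is
$$\sigma\ge n^{\varepsilon},\qquad np\le n^{-\varepsilon}\sigma^2,\qquad d\le n^{-\varepsilon}\sigma^2 .\tag{2}$$

Spectral clustering in this model is analyzed in [1]–[3]. For the stochastic block model, the Kesten–Stigum threshold was predicted in [4] and proved in [5], [6]. It is approached by semidefinite programming at large degree [7], and it survives a small linear number of edge corruptions [8], [9]. Those results start from random communities. For semirandom communities, the guarantees in [10], [11] hold up to constant factors. Bhaskara et al. [12] prove exact recovery by spectral clustering for deterministic communities, under degree conditions and an eigengap above $\sqrt n$.

The outlier theory of [13], [14] gives sharp thresholds for eigenvectors of a low-rank mean matrix. Applied to adjacency matrices, it concerns eigenvectors of $A_S$, which differ from those of $L_S$ when $H$ is irregular. The Davis–Kahan theorem applies to $L_S$, but it needs an eigengap above the norm of the noise Laplacian, which is of order $\sigma\sqrt{\log n}$ [15]. To our knowledge, no sharp threshold over all detectors was known for arbitrary communities under noise.

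Several of our tools are borrowed. Removing the bias of measurement error by adding imaginary noise is an idea from statistics; see Stefanski and Cook [16]. The splitting of a graph into independent copies follows [17]. Lemma 3 is a form of Pastur's equation [18], and the eigenvector overlap is read off from it as in Capitaine [19]. Lemma 1 uses the normalization familiar from spectral sparsification [20]. The second moment argument in Section IV follows [5], [21].

## III. Phase Transition Analysis

This section treats a general deterministic graph $H$.

**Theorem 1.** *There are constants $c_0,C_0>0$ and a randomized polynomial-time algorithm, with input $(A,q,r,\varepsilon,\theta)$, that has the following property. Let $0<\theta\le(\log n)^{-100}$ and $\Delta_0=C_0\sigma\sqrt{\log n}/\log(1/\theta)$. Suppose that*

- **(A1)** $\lambda_2+\sigma\le\theta^2\sigma^2$;
- **(A2)** $\sum_{i:\,nf_i^2>\log n}f_i^2\to0$;
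- **(A3)** $\lambda_3-\lambda_2\ge\Delta_0$;
- **(A4)** $\sum_if_i^2\min\{d_i-\lambda_2,\ \sigma/\varepsilon\}\ge(1+\varepsilon)\sigma$.

*Then whp the algorithm returns a unit vector $\hat f$ and a number $\hat\lambda$ with*
$$\langle\hat f,f\rangle^2\ge c_0,\qquad|\hat\lambda-\lambda_2|\le\Delta_0 .$$

Condition (A1) says that noise dominates, and (A2) says that $f$ is delocalized. Condition (A4) holds whenever $\min_id_i-\lambda_2\ge(1+\varepsilon)\sigma$, and Section IV shows that its constant is optimal. When $\theta$ is a fixed negative power of $n$, we have $\Delta_0=O(\sigma/\sqrt{\log n})$.

### A. The Detector

Put $\gamma=\varepsilon/20$ and $(\gamma_0,\gamma_1,\gamma_2)=(\gamma,1-2\gamma,\gamma)$. For $a=0,1,2$ define
$$q_a=1-(1-q)^{\gamma_a},\qquad\alpha_a=\frac{r(1-q)q_a}{q},\qquad\sigma_a=\frac{\sqrt{nq_a(1-q_a)}}{\alpha_a},$$
and let $\tau=\sigma_1$. Let $\kappa=C_3\sqrt{\log n}$, where $C_3$ is fixed in Section III-D, and let $t=\log(1/\theta)/(8\kappa)$.

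1. For each observed edge, draw independent bits with means $q_0,q_1,q_2$, conditioned on not all being zero. Put the edge in $A^{(a)}$ if bit $a$ equals one. Set $Y^{(a)}=(A^{(a)}-q_a(J-I))/(\alpha_a\tau)$.

2. Let $\hat\ell$ be the smallest eigenvalue of $\mathcal L(Y^{(0)})$ on $\mathbf 1^\perp$. For each integer $k$ with $|k-\hat\ell|\le\log n$, form
$$M_k=\operatorname{diag}\big((Y^{(0)}\mathbf 1-k\mathbf 1)_+\big)-Y^{(1)}+kJ/n .$$
Let $\Pi$ be the orthogonal projector onto the joint span of the lowest $\lceil\theta n\rceil$ eigenvectors of all the $M_k$.

3. Let $Q$ be diagonal, with $Q_{ii}=1$ if $\Pi_{ii}\le\theta^{1/2}$ and $Q_{ii}=0$ otherwise. Set $U=PQ\Pi$.

4. Simulate an independent Erdős–Rényi adjacency matrix $A'$ with edge probability $q_2$. Set $W'=(A'-q_2(J-I))/(\alpha_2\tau)$ and
$$T=\operatorname{Re}\big[U^T\exp\big(-t\,\mathcal L(Y^{(2)}+\iota W')\big)U\big].$$

5. Let $\Lambda$ be the largest eigenvalue of the real symmetric matrix $T$, with unit eigenvector $v$. Return $\hat f=Uv/\|Uv\|$ and $\hat\lambda=-(\tau/t)\log\Lambda$. The output is arbitrary if these are undefined.

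On nodes of moderate degree, $M_k$ acts as a negative adjacency matrix and ignores the noisy degrees. On nodes of high degree it acts as a shifted Laplacian.

### B. Decomposition of the Noise

We use two published results.

**(F1)** *Matrix Freedman inequality* [22]. Let $X_1,X_2,\dots$ be martingale differences that are complex matrices with at most $n$ rows and columns. Suppose $\|X_j\|\le R$, and both $\sum_j\mathbb E_{j-1}X_jX_j^*$ and $\sum_j\mathbb E_{j-1}X_j^*X_j$ have norm at most $\upsilon$. Then with probability at least $1-n^{-20}$, all partial sums have norm at most $C(\sqrt{\upsilon\log n}+R\log n)$, with $C$ absolute.

**(F2)** *Sharp edge bound* ([23, Sec. 2.3.2] with Lehner's formula [24]; see [14, Eq. (1.6)]). Let $W$ be real symmetric with zero diagonal. Suppose its upper entries are i.i.d., centered, of variance $1/n$, and bounded by $o(\log^{-2}n)$. For deterministic symmetric $X_0$ and $K\succ0$, whp
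$$\lambda_{\max}(X_0+W)\le\lambda_{\max}\big(X_0+K^{-1}+\mathbb E[WKW]\big)+o(1).$$

Let $\psi=q/(1-q)\le1$ and $\psi_a=q_a/(1-q_a)=(1+\psi)^{\gamma_a}-1$. Then $\sigma_a^2/\sigma^2=\psi/\psi_a$. Also $\psi_a\ge\gamma\psi/2$ and $(1-4\gamma)\psi\le\psi_1\le\psi$. Hence
$$\sigma\le\tau\le(1+\varepsilon/5)\sigma,\qquad\sigma_a^2/\tau^2\le C_1:=2/\gamma,\qquad\alpha_a\ge c .$$
By (A1), $1/\tau\le\theta^2$ and $1/n\le C\theta^4$.

We have $\prod_a(1-q_a)=1-q$. So at a pair outside $H$, the three entries $A^{(a)}_e$ are independent Bernoulli variables with means $q_a$. At an edge of $H$ their means are $q_a+\alpha_a$.

Define $W^{(a)}_e=Y^{(a)}_e$ outside $H$. On the edges of $H$, fill in $W^{(a)}$ with fresh independent variables of the same law. Then
$$Y^{(a)}=F+W^{(a)}+\Xi^{(a)},\qquad F=A_S/\tau,$$
with the following properties.

- The matrices $W^{(0)},W^{(1)},W^{(2)},W'$ are independent, and $W'$ has the law of $W^{(2)}$.
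- Their upper entries are i.i.d., centered and bounded by $C\theta^2$. The variance is at most $C_1/n$, and it equals $1/n$ for $W^{(1)}$.
- Each $\Xi^{(a)}$ is supported on the edges of $H$, with independent centered upper entries bounded by $C/\tau$.
- The matrix $U$ is independent of $(W^{(2)},W')$.

Put $\ell=\lambda_2/\tau$, $x_i=(d_i-\lambda_2)/\tau$ and
$$B=L_S/\tau-\ell P=\operatorname{diag}(x)-F+\ell J/n .$$
Then $B\succeq0$ and $Bf=B\mathbf 1=0$. From $B_{ii}\ge0$ and (A1),
$$x_i\ge-1,\qquad B_{ii}\le x_i+1,\qquad d_i/\tau^2\le\theta^2(x_i+2).\tag{3}$$
By (F1), whp $\|\mathcal L(W^{(a)})\|$, $\|W^{(a)}\|$ and $\|W^{(a)}\mathbf 1\|_\infty$ are all $O(\sqrt{\log n})$.

The matrices $\Xi^{(a)}$ can have large norm when $H$ has dense parts. They are nevertheless small relative to $B+I$.

**Lemma 1.** *Fix a set of nodes $\mathcal T$ and let $\Xi=\Xi^{(a)}$. Whp each of the matrices $E=\mathcal L(\Xi)$, $E=\sum_{i\in\mathcal T}(\Xi\mathbf 1)_i\mathbf e_i\mathbf e_i^T$ and $E=\Xi$ satisfies $\pm E\preceq\theta\log n\,(B+I)$.*

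*Proof.* Let $\Theta=\lambda_2+\tau$ and $R=(L_S+\Theta I)^{-1}$. The entries of $R$ are nonnegative and its row sums are $1/\Theta$. Therefore
$$(d_i+\Theta)R_{ii}=1+(A_SR)_{ii}\le2 .$$

For the first two choices of $E$, the matrix $\tau R^{1/2}ER^{1/2}$ is a sum, over the edges of $H$, of independent centered matrices of norm at most $C/\Theta$. The sums of their expected squares are bounded, respectively, by
$$\frac C\Theta R^{1/2}L_SR^{1/2}\qquad\text{and}\qquad C\sum_id_iR_{ii}\,R^{1/2}\mathbf e_i\mathbf e_i^TR^{1/2}.$$
Both have norm at most $C/\Theta$. Since $\Theta\ge\log n$, (F1) gives
$$\pm E\preceq C\sqrt{\frac{\log n}{\Theta}}\;\frac{L_S+\Theta I}{\tau}\preceq\frac{2C\sqrt{\Theta\log n}}{\tau}(B+I).$$
By (A1), $\sqrt\Theta/\tau\le\theta$. The third choice of $E$ is the difference of the first two, with $\mathcal T$ the set of all nodes. ∎

**Lemma 2.** *Let $V$ be a complex matrix with $\|V\|\le\log^3n$. Let $E$ be real symmetric with $\pm E\preceq\theta^{3/4}(B+I)$. If $G=(B+V)^{-1}$ and $G'=(B+V+E)^{-1}$ have norm $O(1)$, then $\|G-G'\|=O(\theta^{1/2})$.*

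*Proof.* For unit vectors $y,y'$ put $u=Gy$ and $u'=(G')^*y'$. Then
$$u^*Bu=\operatorname{Re}(u^*y-u^*Vu)=O(\log^3n).$$
The same bound holds for $u'$, because $B+E\succeq(B-I)/2$. Hence
$$|y'^*(G-G')y|=|u'^*Eu|\le\theta^{3/4}\|(B+I)^{1/2}u'\|\,\|(B+I)^{1/2}u\|=O(\theta^{1/2}).\qquad∎$$

### C. The Degree Condition Yields a Subspace

We first record a resolvent estimate. It requires no bound on the deterministic matrix.

**Lemma 3.** *Let $W=W^{(1)}$, let $N$ be any deterministic real symmetric matrix, and fix $\zeta$ with $\operatorname{Im}\zeta>0$. Put $G=(N-W-\zeta)^{-1}$ and $g=n^{-1}\mathbb E\operatorname{tr}G$. For every real unit vector $u$,*
$$\mathbb E\,\big|u^TGu-u^T(N-\zeta-g)^{-1}u\big|=O(\theta^2),$$
*with a constant depending only on $\varepsilon$ and $\zeta$.*

*Proof.* Let $w=Gu$. The derivative of $w$ in the entry $W_{ij}=W_{ji}$ is $G(w_j\mathbf e_i+w_i\mathbf e_j)$. By the resolvent identity, moving this entry within $[-C\theta^2,C\theta^2]$ changes $w_i$ and $w_j$ by $O(\theta^2(|w_i|+|w_j|))$. In the estimates below we may therefore pass to the value of $w$ at $W_{ij}=0$, which is independent of $W_{ij}$, and back.

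The derivative of $u^Tw$ is $2w_iw_j$. The Efron–Stein inequality gives
$$\operatorname{Var}(u^TGu)\le\frac{O(1)}n\sum_{i,j}\mathbb E\big[|w_iw_j|^2+\theta^4|w_i|^4\big]=O(\theta^4).$$
Averaging over $u=\mathbf e_i$ gives $\operatorname{Var}(n^{-1}\operatorname{tr}G)=O(\theta^4)$.

Let $v=(N-\zeta-g)^{-1}u$. This vector is deterministic, and it is bounded because $\operatorname{Im}g>0$. From $u=(N-\zeta-W)w$ we get
$$u^Tw-v^Tu=v^TWw-g\,v^Tw .$$
The second derivative of $w_j$ in $W_{ij}$ is $O(|w_i|+|w_j|)$. Taylor expansion therefore gives, for $i\ne j$,
$$\mathbb E[W_{ij}w_j]=\frac1n\mathbb E[G_{jj}w_i+G_{ji}w_j]+O\Big(\frac{\theta^2}n\mathbb E(|w_i|+|w_j|)\Big).$$

Multiply by $v_i$ and sum. The terms $G_{ji}w_j$ and the omitted diagonal terms contribute $O(1/n)$. The remainders contribute $O(\theta^2)$ by Cauchy–Schwarz. Thus
$$\mathbb E\,v^TWw=\mathbb E[(n^{-1}\operatorname{tr}G)\,v^Tw]+O(\theta^2)=g\,\mathbb E\,v^Tw+O(\theta^2).$$
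Together with the variance bound, this proves the lemma. ∎

**Proposition 1.** *We have $\|U\|\le1$ and $PU=U$, and every row of $U$ has norm at most $2\theta^{1/4}$. There is a constant $c_1>0$ such that $\|U^Tf\|^2\ge c_1$ whp.*

*Proof.* The rows of $Q\Pi$ have norm at most $\theta^{1/4}$, and multiplication by $P$ changes each row by at most $n^{-1/2}$. This gives the deterministic claims.

Since $\operatorname{tr}\Pi\le4\theta n\log n$, the matrix $Q$ removes $o(n/\log n)$ nodes. By (A2), $\|U^Tf\|=\|\Pi Qf\|=\|\Pi f\|+o(1)$. It remains to bound $\|\Pi f\|$ from below.

*Step 1: choice of $k$.* Take $k=\lceil\ell+(1+C_1)/\varepsilon\rceil$ and put $h=k-\ell$. On $\mathbf 1^\perp$,
$$\mathcal L(Y^{(0)})=\ell I+B+\mathcal L(W^{(0)})+\mathcal L(\Xi^{(0)}).$$
Lemma 1 gives $\hat\ell=\ell+O(\sqrt{\log n})$ whp, so this $k$ is among those used by the detector.

Write $\xi=W^{(0)}\mathbf 1$ and $W=W^{(1)}$. Define
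$$z_i=(x_i+\xi_i-h)_+,\qquad y_i=x_i-z_i=\min\{x_i,\,h-\xi_i\},\qquad Z=\operatorname{diag}(z),$$
$$N=Z-F+kJ/n=B-\operatorname{diag}(y)+hJ/n,\qquad M=N-W .$$
We have $|y_i|\le h+|\xi_i|$. So whp $x_i+2\le(z_i+1)\log n$ for all $i$, and by (3),
$$\|M-B\|=O(\sqrt{\log n}),\qquad\|(Z+I)^{-1/2}F\|_{\mathrm F}^2\le n\theta^2\log n .\tag{4}$$

Let $\chi=\Xi^{(0)}\mathbf 1$. The difference $M_k-M$ is $-\Xi^{(1)}$ plus the diagonal matrix with entries $(x_i+\xi_i-h+\chi_i)_+-z_i$. By Lemma 1, $|\chi_i|\le\theta\log n\,(x_i+2)$. The $i$-th diagonal entry therefore equals $\chi_i$ when $x_i\ge\log n$, and is $O(\theta\log^2n)$ otherwise. Lemma 1 with $\mathcal T=\{i:x_i\ge\log n\}$ gives, whp,
$$\pm(M_k-M)\preceq\theta^{3/4}(B+I).\tag{5}$$

*Step 2: two moments.* We have $\mathbb E\xi_i^2\le C_1$ and $\operatorname{Var}(\xi_i^2)\le C$, while $\operatorname{Cov}(\xi_i^2,\xi_j^2)=O(1/n)$ for $i\ne j$. By (A2), $\|f\|_\infty\to0$. Hence $\sum_if_i^2\xi_i^2\le2C_1$ whp.

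By (A4), $\sum_if_i^2\min\{x_i,1/\varepsilon\}\ge1+3\varepsilon/4$. Moreover,
$$y_i\ge\min\{x_i,1/\varepsilon\}-(\xi_i-C_1/\varepsilon)_+\ge\min\{x_i,1/\varepsilon\}-\frac{\varepsilon\xi_i^2}{4C_1}.$$
Since $(Nf)_i=-y_if_i$, there is a constant $C_2$ such that whp
$$f^TNf\le-1-\varepsilon/4,\qquad\|Nf\|^2\le C_2 .\tag{6}$$

Outside an event of probability $o(1)$, a realization of $W^{(0)}$ leaves all the preceding events with conditional probability $1-o(1)$. Fix any sequence of such realizations. From now on $Z$ and $N$ are deterministic.

*Step 3: few eigenvalues lie below the edge.* Put
$$E_*=-1-\frac1n\sum_i\frac1{z_i+1}\in[-2,-1].$$
Apply (F2) with $X_0=-Z$ and $K=(Z+I)^{-1}$. This gives $Z-W\succeq(E_*-o(1))I$ whp. Taking $X_0=0$ and $K=I$, for both $W$ and $-W$, gives $\|W\|\le3$.

Fix $\eta\in(0,1)$. The matrix $Z-W-(E_*-\eta)I$ dominates both $(\eta/2)I$ and $Z-2I$. By taking a convex combination, it dominates $(\eta/12)(Z+I)$. Every $u$ in the spectral subspace of $M$ below $E_*-\eta$ thus satisfies
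$$u^TFu\ge\frac\eta{12}\,u^T(Z+I)u .$$
By (4), this subspace has dimension at most
$$(12/\eta)^2\,\|(Z+I)^{-1/2}F(Z+I)^{-1/2}\|_{\mathrm F}^2=o(\theta n).$$
By (4) and (5), $M_k\succeq(1-\theta^{3/4})M-o(1)I$. Consequently, whp the range of $\Pi$ contains every eigenvector of $M_k$ with eigenvalue below $E_*-2\eta$.

*Step 4: $f$ has mass below the edge.* It suffices to argue along a further subsequence of any given subsequence. We may thus assume three limits.

- The spectral measure of $N$ at $f$ converges weakly to a measure $\nu$. By (6), $\nu$ has mean at most $-1-\varepsilon/4$ and second moment at most $C_2$.
- The empirical distribution of the $z_i$ converges vaguely to a sub-probability measure $\rho$ on $[0,\infty)$.
- The function $g(\zeta)$ of Lemma 3 converges locally uniformly on the upper half-plane, by Montel's theorem. We denote the limit by $g$ as well.

Write $\mathcal S_\nu(\omega)=\int(x-\omega)^{-1}\nu(dx)$, and similarly for other measures. Put $\varphi(\omega)=\omega-\mathcal S_\rho(\omega)$, so that $E_*\to\varphi(-1)$.

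For $\omega$ in a compact subset of the upper half-plane, the normalized traces of $(N-\omega)^{-1}$ and $(Z-\omega)^{-1}$ differ by $o(1)$. Indeed, the rank-one term contributes $O(1/n)$, and $F$ contributes $O(n^{-1/2}\|(Z+I)^{-1}F\|_{\mathrm F})$, which vanishes by (4). Averaging Lemma 3 over $u=\mathbf e_i$ now gives
$$\varphi(\zeta+g(\zeta))=\zeta .\tag{7}$$

Next apply Lemma 3 with $u=f$, and use Lemma 2 with (4) and (5) to replace $M$ by $M_k$. The spectral measure of $M_k$ at $f$ then converges vaguely, in probability, to a measure $\mu$ with
$$\mathcal S_\mu(\zeta)=\mathcal S_\nu(\zeta+g(\zeta)).\tag{8}$$

On the half-plane $\Omega=\{\operatorname{Re}\omega<-1\}$ we have $\int|z-\omega|^{-2}\rho(dz)<1$. So $\operatorname{Re}\varphi'>0$ there, $\varphi$ is injective on $\Omega$, and $\varphi$ preserves the sign of the imaginary part. For $\zeta$ near $-3+2\iota$, the points $\zeta+g(\zeta)$ fill an open subset of $\Omega$. By (7), (8), analytic continuation and conjugation,
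$$\mathcal S_\mu(\varphi(\omega))=\mathcal S_\nu(\omega),\qquad\omega\in\Omega\setminus\mathbb R .$$

Multiply by $\varphi'(\omega)$ and integrate around a rectangle in $\Omega$ that meets the real axis in an interval $\mathcal I$. For almost every choice of endpoints the integrals converge absolutely, and Cauchy's formula gives $\mu(\varphi(\mathcal I))=\int_{\mathcal I}\varphi'\,d\nu$. Hence
$$\mu\big((-\infty,\varphi(-1))\big)\ge\int_{x<-1}(1-x^{-2})\,d\nu\ge\frac1{C_2}\Big(\int_{x<-1}(|x|-1)\,d\nu\Big)^2\ge\frac{\varepsilon^2}{16C_2}.$$
The middle inequality is Cauchy–Schwarz, using $(|x|-1)^2\le x^2(1-x^{-2})$.

Choose $\eta$ so that $\mu((-\infty,\varphi(-1)-3\eta))>\varepsilon^2/(20C_2)$. Step 3 gives $\|\Pi f\|^2\ge\varepsilon^2/(20C_2)$ whp. This bound does not depend on the subsequence, so we may take $c_1=\varepsilon^2/(25C_2)$. ∎

### D. Imaginary Noise Restores the Heat Kernel

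Let $X=W^{(2)}+\iota W'$. Its entries satisfy
$$\mathbb EX_e=\mathbb EX_e^2=0,\qquad\mathbb E|X_e|^2\le C/n,\qquad|X_e|\le C\theta^2 .$$
Because the second moment vanishes, a resolvent is almost a martingale when this noise is added in small portions.

**Proposition 2.** *If $C_3$ is a sufficiently large constant, then $\|e^{t\ell}T-U^Te^{-tB}U\|\to0$ in probability.*

*Proof.* In Steps 1 and 2 we condition on $U$, which is independent of $X$. Put $\beta=\theta^{1/4}$ and $m=\lceil\theta^{-2}\rceil$.

Divide the pairs of nodes into $m$ classes according to the sum of their endpoints modulo $m$. Each class is a graph of maximum degree at most $2n/m$, so its Laplacian has norm at most $4n/m$. Let $\Delta_j$ be the sum of $X_eb_eb_e^T$ over class $j$. By (F1), each of the bounds
$$\|\Delta_j\|\le\theta\log n,\qquad\max_{j\le m}\|\Delta_1+\dots+\Delta_j\|\le\kappa/4\tag{9}$$
fails with probability at most $n^{-20}$.

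Let $\Gamma$ be the positively oriented boundary of the half-strip $\{\operatorname{Re}\zeta\le\kappa,\ |\operatorname{Im}\zeta|\le\kappa\}$. Fix $\zeta\in\Gamma$ with $|\zeta|\le\log^2n$, and put
$$G_j=(\zeta+B+\Delta_1+\dots+\Delta_j)^{-1}.$$
The point $\zeta$ is at distance at least $\kappa$ from $(-\infty,0]$. So (9) implies $\|G_j\|\le2/\kappa$ for all $j$.

*Step 1: the initial rows are small.* The columns of $G_0U$ are orthogonal to $\mathbf 1$. Row $i$ of $(\zeta+B)G_0U=U$ therefore reads
$$(\zeta+x_i)\,\mathbf e_i^TG_0U=\mathbf e_i^TU+\mathbf e_i^TFG_0U .$$
By (3), the right side has norm at most $2\beta+\theta\sqrt{x_i+2}$. We have $|\zeta+x_i|\ge\kappa-1$ and $\sqrt{x_i+2}\le|\zeta+x_i|+\log^2n+2$. Hence every row of $G_0U$ has norm at most $\beta/4$.

*Step 2: the rows stay small.* Set $\tilde G_j=G_{j-1}$ if this inverse exists, has norm at most $2/\kappa$, and every row of $G_{j-1}U$ has norm at most $\beta$. Otherwise set $\tilde G_j=0$. Then $\tilde G_j$ depends only on the first $j-1$ classes. We estimate the three terms of the identity
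$$G_j-G_{j-1}=-G_{j-1}\Delta_jG_{j-1}+(G_{j-1}\Delta_j)^2G_{j-1}-(G_{j-1}\Delta_j)^3G_j .\tag{10}$$

Under (9), the cubic terms have total norm at most $m(\theta\log n)^3\le2\theta\log^3n$.

The quadratic terms $(\tilde G_j\Delta_j)^2\tilde G_j$ have conditional mean zero, because $\mathbb E[X_eX_{e'}]=0$ for all $e,e'$, including $e=e'$. We always have $\|\Delta_j\|\le n$. Multiplying by the indicator of $\|\Delta_j\|\le\theta\log n$ thus changes each conditional mean by $O(n^{-18})$. Apply (F1) to the truncated and recentered terms. Outside an event of probability $n^{-20}$, and under (9), all partial sums of the quadratic terms have norm
$$O\big(\sqrt{m\log n}\,(\theta\log n)^2\big)\le\theta\log^3n .$$

For the linear terms, let $V$ be one of $U,\mathbf e_1,\dots,\mathbf e_n$. List the pairs class by class. The matrices
$$D_e=X_e\,(V^T\tilde G_jb_e)(b_e^T\tilde G_jU),\qquad e\text{ in class }j,$$
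are martingale differences. Since $\|b_e^T\tilde G_jU\|\le2\beta$, they have norm at most $C\theta^2\beta$. The sum of the conditional expectations of $D_eD_e^*$ has norm at most
$$m\cdot\frac Cn\cdot4\beta^2\cdot\frac{4n}m\cdot\frac4{\kappa^2}=O(\beta^2/\kappa^2),$$
with a constant independent of $C_3$.

The same bound holds for $D_e^*D_e$. For $V=U$ this is because $D_e^T=D_e$. For $V=\mathbf e_i$ it follows by bounding the norm by the trace. By (F1), all partial sums of the $D_e$ have norm at most
$$C\beta\big(\sqrt{\log n}/\kappa+\theta^2\log n\big)\le\beta/4,$$
provided $C_3$ is large.

With probability at least $1-n^{-10}$, all these bounds and (9) hold together. On that event, suppose $\tilde G_{j'}=G_{j'-1}$ for all $j'\le j$. Summing (10) shows that every row of $G_jU$ has norm at most
$$\beta/4+\beta/4+3\theta\log^3n\le\beta ,$$
so $\tilde G_{j+1}=G_j$. By induction, starting from Step 1, this holds for every $j$. Summing (10) once more, now with $V=U$, gives
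$$\|U^T(G_m-G_0)U\|\le\beta .\tag{11}$$

*Step 3: from resolvents to the heat kernel.* Put
$$K=\mathcal L(Y^{(2)}+\iota W')-\ell P=B+\mathcal L(X)+\mathcal L(\Xi^{(2)}).$$
The projector $P$ commutes with every Laplacian, and $PU=U$. Hence $e^{t\ell}T=\operatorname{Re}[U^Te^{-tK}U]$.

Let $\mathcal E$ be the event that $\|\mathcal L(X)\|\le\kappa/4$ and that Lemma 1 holds for $\mathcal L(\Xi^{(2)})$. It occurs whp. On $\mathcal E$ we have $B+\mathcal L(\Xi^{(2)})\succeq-I$, so $\|(\zeta+K)^{-1}\|\le2/\kappa$ on and outside $\Gamma$. Lemma 2 and (11) give, for $\zeta\in\Gamma$ with $|\zeta|\le\log^2n$,
$$\mathbb E\Big[1_{\mathcal E}\,\big\|U^T\big((\zeta+K)^{-1}-(\zeta+B)^{-1}\big)U\big\|\Big]\le2\beta .$$

On $\mathcal E$ we also have
$$e^{-tK}-e^{-tB}=\frac1{2\pi\iota}\int_\Gamma e^{t\zeta}\big((\zeta+K)^{-1}-(\zeta+B)^{-1}\big)\,d\zeta ,$$
and $|e^{t\zeta}|\le e^{t\kappa}=\theta^{-1/8}$ on $\Gamma$. After multiplication by $U^T$ and $U$, the part with $|\zeta|\le\log^2n$ has expected norm $O(\theta^{1/8}\log^2n)=o(1)$. The remaining part is $O(t^{-1}e^{-t(\log n)^2/2})=o(1)$, because $t\ge1/\kappa$. Markov's inequality completes the proof. ∎

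### E. Proof of Theorem 1

Let $u=U^Tf$. By Proposition 1, $c_1\le\|u\|^2\le1$ whp. The columns of $U$ are orthogonal to $\mathbf 1$, so
$$\|U^Te^{-tB}U-uu^T\|\le e^{-t(\lambda_3-\lambda_2)/\tau}.$$
By (A3), the right side is at most $c_1/8$ when $C_0$ is large. Proposition 2 then gives $\|e^{t\ell}T-uu^T\|\le c_1/4$ whp. It follows that
$$3c_1/4\le e^{t\ell}\Lambda\le2,\qquad\langle v,u\rangle^2\ge c_1/2 .$$
Since $\|Uv\|\le1$, we obtain $\langle\hat f,f\rangle^2\ge c_1/2=:c_0$. Finally,
$$|\hat\lambda-\lambda_2|=(\tau/t)\,|\log(e^{t\ell}\Lambda)|\le\Delta_0$$
when $C_0$ is large. ∎

## IV. Upper and Lower Bounds on the Critical Value

We now return to the two-community model, where the two bounds coincide.

**Theorem 2.** *Assume (2), and let $p^*=\frac2n\min\{\lambda,d-\sigma\}$.*

*(a) Suppose $p\le p^*-2\varepsilon\sigma/n$. A randomized polynomial-time detector that uses only $A,q,r,\varepsilon$ has detectability at least $\frac12+c$ whp, uniformly over $\mathcal G(\lambda,d)$.*

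*(b) Suppose $p\ge p^*+2\varepsilon\sigma/n$. Every detector, even one that knows $p,q,r,\lambda,d$ and has unlimited time, has expected detectability $\frac12+o(1)$ on some member of $\mathcal G(\lambda,d)$.*

Both parts use one consequence of (F1). Suppose a random graph has independent edges, each of probability at most $3n^{-1-\varepsilon}\sigma^2$. Then whp its Laplacian $L$ satisfies
$$\|L-\mathbb EL\|=O(\sigma n^{-\varepsilon/3})=o(\sigma).\tag{12}$$
In particular, every degree is within $o(\sigma)$ of its mean.

*Proof of (a).* The matrix $\mathbb EL_S$ has eigenvalue $0$ on $\mathbf 1$ and eigenvalue $np$ on $s$. Its other eigenvalues are at least $\lambda+np/2\ge np+\varepsilon\sigma$. Its diagonal entries are at least $d+np/2\ge np+(1+\varepsilon)\sigma$.

Apply (12) to the external edges. The Weyl and Davis–Kahan inequalities give, whp and for a suitable sign of $f$,
$$\lambda_2=np+o(\sigma),\qquad\lambda_3-\lambda_2\ge\varepsilon\sigma/2,$$
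$$\min_id_i-\lambda_2\ge(1+\varepsilon/2)\sigma,\qquad\|f-s/\sqrt n\|=o(1).$$
Conditionally on the external edges, Theorem 1 applies with $\varepsilon/2$ in place of $\varepsilon$ and with $\theta=n^{-\varepsilon/4}$. Thus $|\langle\hat f,s\rangle|\ge2c_2\sqrt n$ whp, for a constant $c_2>0$.

Draw independent signs $\hat s_i$ whose means are $c_2\sqrt n\hat f_i$, clipped to $[-1,1]$. Clipping changes a number by at most its square, so the total change is at most $c_2^2n$. The conditional mean of $\langle\hat s,s\rangle$ therefore has absolute value at least $c_2^2n$. Hoeffding's inequality proves (a). ∎

*Proof of (b).* We construct a random choice of $s$ and of the communities that lies in $\mathcal G(\lambda,d)$ whp, and for which every detector has $\mathbb E|\langle\hat s,s\rangle|=o(n)$. Averaging then gives the required member of the class. At least one of the following cases holds.

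*Case 1: $np/2\ge\lambda+\varepsilon\sigma$.* Put $D=\lceil d\rceil+1$, which is $o(n)$ by (2). Divide the nodes into groups with sizes between $D$ and $2D$, arranged in pairs of equal size. For each pair, a fair coin decides which group has label $+1$ and which has label $-1$.

Let $H$ be the union of a clique on every group and an Erdős–Rényi graph $G(n,p)$. Given $s$ and the communities, the external edges have the required law. The minimum degree of each community is at least $d$. By (12), its algebraic connectivity is whp at least $np/2-o(\sigma)\ge\lambda$.

The graph $H$ is independent of the coins, and hence so is $\hat s$. Therefore
$$\mathbb E\langle\hat s,s\rangle^2\le\frac n{2D}(4D)^2=o(n^2).$$

*Case 2: $np/2\ge d-\sigma+\varepsilon\sigma$.* Let $s$ be uniform among balanced vectors. Let the communities be independent copies of $G(n/2,p')$, where
$$np'/2=np/2+(1-\varepsilon/2)\sigma\ge d+\varepsilon\sigma/2 .$$
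By (12), whp their algebraic connectivities and minimum degrees are all at least $d\ge\lambda$.

Given $s$, the observed edges are independent with probabilities $\bar q+\delta s_is_j$. Here $\bar q=(1+o(1))q$ and $\delta=r(1-q)(1-\varepsilon/2)\sigma/n$. By (1),
$$\varsigma:=\frac{n\delta^2}{\bar q(1-\bar q)}=(1-\varepsilon/2)^2+o(1)\le1-\varepsilon/2 .$$

Let $\mathcal R_s$ be the likelihood ratio of this law with respect to $\mathbb Q=G(n,\bar q)$. For two labelings $s,s'$,
$$\mathbb E_{\mathbb Q}\mathcal R_s\mathcal R_{s'}=\prod_{i<j}\Big(1+\frac\varsigma ns_is_js_i's_j'\Big)\le e^{\varsigma\langle s,s'\rangle^2/(2n)} .$$
If $s,s'$ are independent and $u=4j-n$, then
$$\Pr(\langle s,s'\rangle=u)=\binom{n/2}j^2\Big/\binom n{n/2}\le\sqrt{2n}\,e^{-u^2/(2n)} .$$
Cauchy–Schwarz, applied to fourth tensor powers, gives
$$\mathbb E\langle\hat s,s\rangle^4=\mathbb E_{\mathbb Q}\big\langle\hat s^{\otimes4},\,\mathbb E_s[\mathcal R_s\,s^{\otimes4}]\big\rangle\le n^2\Big(\sqrt{2n}\sum_{u\in\mathbb Z}u^4e^{-\varepsilon u^2/(4n)}\Big)^{1/2}=O(n^{7/2}).$$
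This is $o(n^4)$, which proves (b). ∎

The last computation applies to any estimator with $\|\hat s\|^2=n$. Whp the graphs in Case 2 satisfy (A1)–(A3), with $\|f-s/\sqrt n\|=o(1)$ and $d_i-\lambda_2=(1-\varepsilon/2+o(1))\sigma$ for all $i$. So the factor $1+\varepsilon$ in (A4) cannot be replaced by $1-\varepsilon$, for any algorithm.

The proof of (a) also covers unequal sizes $n_1,n_2\ge\varepsilon n$ under (2). Suppose community $a$ has algebraic connectivity at least $n_ap+\varepsilon\sigma$ and minimum degree at least $n_ap+(1+\varepsilon)\sigma$. The same bounds on $\mathbb EL_S$ then hold, with the centered community indicator in place of $s$. Hence $\hat f$ has constant correlation with that indicator. We do not claim a matching converse for unequal sizes.

## V. Performance Evaluation

The evaluation in this section is analytical.

### A. Comparison with Spectral Clustering

The Fiedler vector of the observed graph fails as soon as many nodes have degrees on the critical scale.

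**Proposition 3.** *Assume (A1) with $\theta\to0$. Suppose the number of nodes with $d_i\le\lambda_2+\sigma/\varepsilon$ tends to infinity. Then the Fiedler vector $v$ of $A$ satisfies $\langle v,f\rangle\to0$ in probability.*

*Proof.* Decompose $(A-q(J-I))/(r(1-q)\sigma)=A_S/\sigma+W+\Xi$ as in Section III-B, without splitting and with $\tau=\sigma$. Then $v$ is a lowest eigenvector of $K=B+\mathcal L(W+\Xi)$ on $\mathbf 1^\perp$. Since $Bf=0$,
$$\mathbb E\|Kf\|^2\le2+C\lambda_2/\sigma^2=O(1).$$

At each of the stated nodes, $K_{ii}=(W\mathbf 1)_i+B_{ii}+o(1)$ in probability, and $B_{ii}\le1/\varepsilon+1$. Any fixed number of the variables $(W\mathbf 1)_i$ converge jointly to independent standard Gaussians. Hence $\lambda_{\min}(K)\le\min_iK_{ii}\to-\infty$ in probability. As $K\mathbf 1=0$, this eigenvalue belongs to $v$, and
$$|\langle v,f\rangle|\le\|Kf\|/|\lambda_{\min}(K)|\to0 .\qquad∎$$

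For example, under (2), take communities whose degrees lie between $3\sigma$ and $100\sigma$ and whose algebraic connectivity is at least $\sigma/10$, and let $np/2=\sigma/20$. The observed Fiedler vector is asymptotically orthogonal to the labels. The detector of Theorem 2 succeeds.

### B. An Empirical Estimator of the External Connection Probability

The reliability test of [1] requires an estimate of $p$. Theorem 1 supplies one that does not need an accurate partition. Under the hypotheses of Theorem 2(a), the bound (12) gives $\lambda_2=np+O(\sigma n^{-\varepsilon/3})$. Hence $\hat p=\hat\lambda/n$ satisfies, whp,
$$|\hat p-p|=O\Big(\frac{\sigma}{n\sqrt{\log n}}\Big).$$
This error is of smaller order than the scale $\sigma/n$ on which the noise moves the critical value.

## VI. Conclusion

For two arbitrary communities of equal size in the regime (2), with known noise rates, the worst-case critical value is $\frac2n\min\{\lambda,d-\sigma\}$ up to $o(\sigma/n)$, and it is attained in polynomial time. Algebraic connectivity limits the number of external edges that can be tolerated, while the degrees limit the noise. Under conditions (A1)–(A4), the same detector estimates the Fiedler vector and the algebraic connectivity of a general graph from one noisy copy.

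The results locate the onset of detection but do not give the optimal detectability below $p^*$. They also do not cover bounded average degree, or external edges as dense as the noise.

## References

[1] P.-Y. Chen and A. O. Hero III, "Phase transitions in spectral community detection of large noisy networks," arXiv:1504.02412, 2015.

[2] P.-Y. Chen and A. O. Hero III, "Phase transitions in spectral community detection," *IEEE Trans. Signal Process.*, 2015.

[3] P.-Y. Chen and A. O. Hero III, "Phase transitions and a model order selection criterion for spectral graph clustering," *IEEE Trans. Signal Process.*, 2018.

[4] A. Decelle, F. Krzakala, C. Moore, and L. Zdeborová, "Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications," *Phys. Rev. E*, 2011.

[5] E. Mossel, J. Neeman, and A. Sly, "Reconstruction and estimation in the planted partition model," *Probab. Theory Related Fields*, 2015; "A proof of the block model threshold conjecture," *Combinatorica*, 2018.

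[6] L. Massoulié, "Community detection thresholds and the weak Ramanujan property," *STOC*, 2014.

[7] A. Montanari and S. Sen, "Semidefinite programs on sparse random graphs and their application to community detection," *STOC*, 2016.

[8] J. Ding, T. d'Orsi, R. Nasser, and D. Steurer, "Robust recovery for stochastic block models," *FOCS*, 2021.

[9] S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, and D. Steurer, "Optimal robust community detection," arXiv:2611.25157, 2026.

[10] K. Makarychev, Y. Makarychev, and A. Vijayaraghavan, "Approximation algorithms for semi-random partitioning problems," *STOC*, 2012.

[11] A. Moitra, W. Perry, and A. S. Wein, "How robust are reconstruction thresholds for community detection?" *STOC*, 2016.

[12] A. Bhaskara, A. V. Jha, M. Kapralov, N. S. Manoj, D. Mazzali, and W. Wrzos-Kaminska, "On the robustness of spectral algorithms for semirandom stochastic block models," arXiv:2412.14315, 2024.

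[13] L. Stephan and L. Massoulié, "Non-backtracking spectra of weighted inhomogeneous random graphs," *Math. Stat. Learn.*, 2022.

[14] A. S. Bandeira, G. Cipolloni, D. Schröder, and R. van Handel, "Matrix concentration inequalities and free probability II. Two-sided bounds and applications," arXiv:2406.11453, 2024.

[15] A. S. Bandeira, "Random Laplacian matrices and convex relaxations," *Found. Comput. Math.*, 2018.

[16] L. A. Stefanski and J. R. Cook, "Simulation-extrapolation: the measurement error jackknife," *J. Amer. Statist. Assoc.*, 1995.

[17] M. Brennan, G. Bresler, and W. Huleihel, "Universality of computational lower bounds for submatrix detection," *COLT*, 2019.

[18] L. A. Pastur, "On the spectrum of random matrices," *Theoret. Math. Phys.*, 1972.

[19] M. Capitaine, "Additive/multiplicative free subordination property and limiting eigenvectors of spiked additive deformations of Wigner matrices and spiked sample covariance matrices," *J. Theoret. Probab.*, 2013.

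[20] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, 2011.

[21] J. Banks, C. Moore, J. Neeman, and P. Netrapalli, "Information-theoretic thresholds for community detection in sparse networks," *COLT*, 2016.

[22] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.*, 2011.

[23] T. Brailovskaya and R. van Handel, "Universality and sharp matrix concentration inequalities," *Geom. Funct. Anal.*, 2024; arXiv:2201.05142.

[24] F. Lehner, "Computing norms of free operators with matrix coefficients," *Amer. J. Math.*, 1999.
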